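\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{procedure}{Procedure}
\newtheorem*{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdpbar}{\overline{\mathrm{FDP}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\sU}{\mathscr U}
\newcommand{\F}{\mathfrak F}
\newcommand{\E}{\mathbb E}
\newcommand{\Vh}{\widehat V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf False discovery rate control under arbitrary dependence
when the discoveries are not redundant}
\author{Claude}
\date{Autonomous unpublished manuscript}

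\begin{document}
\maketitle

\begin{abstract}
Rejection sets are often filtered to remove redundant findings. Katsevich,
Sabatti and Bogomolov introduced Focused BH to control the false discovery
rate (FDR) after filtering, and conjectured that a more powerful permutation
version is valid too. We show that assumptions on the dependence among all
tests can be replaced by one number computed from the reported discoveries:
their count divided by the largest eigenvalue of their correlation matrix.
When this effective number is large, the false discovery proportion can
exceed its resampling estimate only slightly. The bound holds in finite
samples, for permutation tests with unknown dependence and for Gaussian tests
with any covariance. It is uniform over thresholds and filters, and its error
term does not involve the number of hypotheses. The estimate needs two
modifications, and without either one the FDR can approach one. We obtain a
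procedure that controls the FDR for every filter. We also show that, under
any Gaussian dependence, the ordinary Benjamini--Hochberg procedure on $m$
hypotheses is asymptotically valid on the event that its effective number of
discoveries is much larger than $\log m\log\log m$. Order $\log m$ is not
enough.
\end{abstract}

\section{Testing redundant hypotheses with unknown dependence}
\label{sec:intro}

Large biomedical studies test many versions of the same question.
Neighboring variants in a genome-wide association study (GWAS) are in linkage
disequilibrium, genes are co-expressed, and gene sets overlap. The analyst
therefore thins the rejection set before reporting it, for example by keeping
one lead variant per locus. This step can destroy the guarantee of the
Benjamini--Hochberg (BH) procedure \cite{BH95}.

Katsevich, Sabatti and Bogomolov \cite{KSB} call the thinning step a
\emph{filter}, and their Focused BH procedure accounts for it. Their guarantee
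requires independent or positively dependent p-values and restricts the
filter, unless one accepts a correction like the $\log m$ factor of
\cite{BY01}. Focused BH also pays for all $m$ hypotheses, however redundant
they are. To remove this last cost, they proposed to run the filter on
permuted data and to use the average number of survivors as an estimate of
the number of false discoveries. They conjectured that the resulting
procedure controls the FDR.

The difficulty is that an average may say little about the data at hand. Take
1000 null features and the threshold $0.01$. If the features are independent,
about ten are rejected. If they are identical, the average is still ten, but
the count is either 0 or 1000. For this reason, theory for such estimates
usually assumes weak dependence among all the tests \cite{STS04,SG26} or a
Poisson law for the count \cite{SZY11}. These assumptions are hard to check
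and are doubtful in the settings where filters are used.

In the example, however, the failure is visible in the output: the 1000 false
discoveries are copies of each other. We prove that this is a general
phenomenon. Whatever the dependence, a large excess of false discoveries over
a suitable average is unlikely unless those discoveries are strongly
correlated. Their correlation can be computed from the data, and a filter can
keep it small. Filtering can thus supply the weak dependence that FDR theory
otherwise has to assume.

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:method}
gives the method and the main theorem. Section~\ref{sec:examples} shows that
the conjecture of \cite{KSB} is false without our two modifications.
Section~\ref{sec:applications} treats $z$-tests and association studies, and
Section~\ref{sec:discussion} discusses what remains open. All proofs are in
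the appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Test statistics and resampling}

The hypotheses are indexed by $[m]=\{1,\dots,m\}$, and $\cH_0$ is the set of
true nulls. Given a response $Y\in\mathbb R^n$, the p-values are
\[
p_j=g_j(T_j(Y)),
\]
where $T_j:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz and
$g_j:\mathbb R\to[0,1]$ is nonincreasing. Let $u_j(y)$ be a fixed choice of
subgradient of $T_j$ at $y$, so that $\|u_j(y)\|\le1$. We call $u_j=u_j(Y)$
the \emph{direction} of test $j$. The basic example is $T_j(y)=|\ip{x_j}{y}|$
for a centered feature $x_j$ of unit length, with $u_j=\pm x_j$. We write
$\cR(t)=\{j:p_j\le t\}$.

Let $\sU$ be a class of subsets of $[m]$ that is closed under taking subsets.
It describes the sets that may be reported, and it can be the class of all
sets. We consider two models.
\begin{itemize}
\item[(P)] \emph{Permutation model.} The objects $T_j,u_j(\cdot),g_j$ and
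$\sU$ may depend on the data. Condition on $(T_j,u_j(\cdot),g_j)$ for
$j\in\cH_0$, on the members of $\sU$ contained in $\cH_0$, and on the
unordered entries of $Y$. Then $Y$ is a uniformly random arrangement of these
entries, which lie in an interval of fixed length $D>0$. A resample
$\tilde Y$ is obtained by permuting $Y$ uniformly at random.
\item[(G)] \emph{Gaussian model.} The objects $T_j,u_j(\cdot),g_j$ and $\sU$
are fixed, $Y\sim N(\theta,I_n)$, and $T_j(\theta+y)\le T_j(y)$ for all $y$
and all $j\in\cH_0$. A resample is an independent $\tilde Y\sim N(0,I_n)$.
\end{itemize}
Model (P) is the usual exchangeability assumption for permutation-based
multiple testing \cite{WY93,HG18}. Neither model restricts the dependence
among the test statistics. We write $\tilde\E$ for expectation over the
resample with the data held fixed.

\subsection{Filtering and redundancy}

As in \cite{KSB}, a filter $\F$ maps a rejection set to one of its subsets.
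It may use all the data, and we require only that its outputs belong to
$\sU$. For instance, if the filter never keeps two features whose absolute
sample correlation exceeds a cutoff, then $\sU$ can be the class of sets with
no such pair. The false discovery proportion of $\cU$ is
$\fdp(\cU)=|\cU\cap\cH_0|/\max(|\cU|,1)$, and the FDR is its expectation.

\begin{definition}
The \textbf{redundancy} of a set $\cU$ is
\[
\kappa(\cU)=\max\Big\{1,\ \Big\|\sum_{j\in\cU}u_ju_j^\top\Big\|\Big\},
\]
where $\|\cdot\|$ is the operator norm. Its \textbf{effective number of
discoveries} is $|\cU|/\kappa(\cU)$.
\end{definition}

In the basic example, $\kappa(\cU)$ is the largest eigenvalue of the sample
correlation matrix of the reported features. The effective number is $|\cU|$
for uncorrelated features and 1 for identical ones.

\section{Focused BH with a redundancy correction}\label{sec:method}

\subsection{Methodology}

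Let $\nu(\cR)=\max\{|S|:S\in\sU,\ S\subseteq\cR\}$. For a margin $\eps\ge0$,
we estimate the number of false discoveries at threshold $t$ by
\begin{equation}\label{eq:V}
\Vh_\eps(t)=\tilde\E\,\nu\big(\{j:\ g_j(T_j(\tilde Y)+\eps)\le t\}\big).
\end{equation}
This differs in two ways from the estimate of \cite{KSB} with infinitely many
resamples. First, the resampled statistics are raised by $\eps$. Second, we
count the largest reportable subset instead of the output of $\F$. The second
change has no effect if $\F$ returns a largest subset in $\sU$. That is the
case for the outer nodes filter on a tree, and for the filter that keeps one
lead variant per block.

Fix $\eps>0$ and $\delta\in(0,1)$. For a nonempty set $\cU$ and a number
$\kappa\in[1,|\cU|]$, put
\[
s=\frac{|\cU|}{\kappa},\qquad
\ell=\log\frac{3s\log_2(8\kappa)}{\delta},\qquad
A=\Big(2+\frac{4D}{\eps}\Big)^2,
\]
and define the corrected estimate
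\begin{equation}\label{eq:bar}
\fdpbar(t,\cU,\kappa)=
\begin{cases}
\Big(\sqrt{\Vh_\eps(t)/|\cU|}+A\sqrt{\ell/s}\Big)^2&\text{under (P)},\\[2mm]
\Vh_\eps(t)/|\cU|+(1+8/\eps^2)\,\ell/s&\text{under (G)}.
\end{cases}
\end{equation}

\begin{procedure}[Corrected Focused BH]\label{proc}
The inputs are a level $q\in(0,1)$, a filter $\F$, a margin $\eps>0$ and
$\delta\in(0,q)$.
\begin{enumerate}
\item For each $t\in\{p_1,\dots,p_m\}$, compute $\cU(t)=\F(\cR(t))$.
\item Find the largest such $t$ for which $\cU(t)$ is nonempty and
$\fdpbar\big(t,\cU(t),\kappa(\cU(t))\big)\le q-\delta$.
\item Report $\cU(t)$ for this $t$. If there is none, report nothing.
\end{enumerate}
\end{procedure}

\subsection{FDR control results}

Our main result is that \eqref{eq:bar} bounds the FDP of all reportable sets
at once. Let $V^0_\eps(t)\le\Vh_\eps(t)$ be the quantity \eqref{eq:V} with
$j$ restricted to $\cH_0$.

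\begin{theorem}\label{thm:main}
Under (P) or (G), the following holds with probability at least $1-\delta$.
For all $t\in[0,1]$, all nonempty $\cU\in\sU$ with $\cU\subseteq\cR(t)$, and
all $\kappa$ with $\kappa(\cU\cap\cH_0)\le\kappa\le|\cU|$,
\[
\fdp(\cU)\le\fdpbar(t,\cU,\kappa).
\]
In particular, one may take $\kappa=\kappa(\cU)$. The statement remains true
if $\Vh_\eps$ is replaced by any upper bound on $V^0_\eps$, and if the
non-null p-values are arbitrary.
\end{theorem}

For a given margin, the error term depends on the dependence structure only
through $s$ and an iterated logarithm of $\kappa$. It does not involve $m$,
$n$, or the correlations of the unreported tests. Since the bound is
simultaneous, the threshold and the filter may be chosen after seeing the
data.

\begin{corollary}\label{cor:fdr}
Assume (P) or (G).
\begin{itemize}
\item[(i)] Procedure~\ref{proc} controls the FDR at level $q$, for every
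filter.
\item[(ii)] Suppose that all outputs of $\F$ have redundancy at most
$\kappa_0$, and let $r\ge\max(2,\kappa_0)$. Consider any rule that reports
either nothing or a set $\cU=\F(\cR(t))$ with $|\cU|\ge r$ and
$\Vh_\eps(t)\le q|\cU|$. With $\Delta=2\kappa_0\log(3r)/r$,
\[
\fdr\le
\begin{cases}
(\sqrt q+A\sqrt\Delta)^2+1/r&\text{under (P)},\\
q+(1+8/\eps^2)\Delta+1/r&\text{under (G)}.
\end{cases}
\]
\end{itemize}
\end{corollary}

Part (ii) is a corrected form of the conjecture in \cite{KSB}. Once the
filter bounds the redundancy, the resampling procedure has FDR at most
$q+o(1)$ as $r\to\infty$, uniformly over all dependence structures. The
margin can tend to zero as well, provided that $\Delta/\eps^4\to0$ under (P)
or $\Delta/\eps^2\to0$ under (G). A bound on the redundancy can always be
enforced: go through the output of any filter in order of significance, and
skip each discovery that would push the redundancy above $\kappa_0$.

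The proof replaces the count of false discoveries by a smoothed count,
maximized over all null sets of redundancy at most $\kappa$. There may be
exponentially many such sets. But to bound how much a swap of two responses
can lower the maximum, we need only the maximizing set, and its redundancy
controls both the linear and the quadratic effect of the swap.

\subsection{Improving the power by exact calibration}

The constant $A$ is very large, so under (P) the bound \eqref{eq:bar} is
mainly of asymptotic use. In practice, the correction can be read off from
finitely many permutations. Theorem~\ref{thm:main} then serves to bound the
loss of power.

Draw independent resamples $\tilde Y^1,\dots,\tilde Y^B$, and let
$N_b(t)=\nu(\{j:g_j(T_j(\tilde Y^b))\le t\})$. Fix a grid
$\cK\subseteq\{0,\dots,m\}$ containing $m$. Let $\overline V(t)$ be the
smallest element of $\cK$ that is at least $\max_bN_b(t)$.

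\begin{theorem}\label{thm:exact}
Assume (P).
\begin{itemize}
\item[(i)] Let $\gamma=q-|\cK|/(B+1)>0$. Any rule that reports either nothing
or a set $\cU=\F(\cR(t))$ with $\overline V(t)\le\gamma|\cU|$ controls the
FDR at level $q$.
\item[(ii)] Suppose that every member of $\sU$ has redundancy at most
$\kappa_0$ at every arrangement of $Y$. With probability at least $1-\delta$,
\[
\sqrt{\max_bN_b(t)}\le\sqrt{\Vh_\eps(t)}+A\sqrt{\kappa_0\log(9mB/\delta)}
\qquad\text{for all }t.
\]
\end{itemize}
\end{theorem}

Part (i) uses a standard exchangeability argument, as in \cite{M06,HG18}. The
new statement is (ii). For $\eta\in(0,1]$, rounding to a grid of
$O(\eta^{-1}\log m)$ points loses at most a factor $1+\eta$. So for filters
that bound the redundancy, exact FDR control costs asymptotically no more
than the average \eqref{eq:V}, once that average is much larger than
$A^2\kappa_0\log(mB/\delta)$.

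\subsection{Comparison to other methods for dependent tests}

Permutation averages have been used to estimate the FDP since \cite{TTC01}.
Barber and Samworth \cite{BS25} treat pooled permutation p-values as compound
p-values. They bound the FDR of BH by $1.93q$ under independence, and show
that for compound p-values it can grow like $q\log m$ under positive
dependence. Methods based on permutation quantiles \cite{M06,HG18,H25} allow
general dependence among the nulls. Their calibration reflects the upper tail
of the null count, which can be far above its mean. In
Theorem~\ref{thm:main}, this cost arises only when the reported set is
redundant.

The closest idea we know is to use exactly independent sets of rejections.
Janson \cite{J90} proved a Poisson-type tail bound for the largest number of
independent events that occur, in terms of the sum of all the event
probabilities. Nguyen and Fithian \cite{NF25} use independent sets of a known
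dependency graph to certify rejections. Here no two tests need be
independent, no graph is given, and the benchmark is the average count
\emph{after} filtering. For Gaussian statistics with known covariance,
conditional calibration \cite{FL22} gives exact FDR control for an unfiltered
rejection set.

The probabilistic tools in our proofs are known. We use the Gaussian
transportation inequality in its dual form \cite{T96,BG99}, an entropy
inequality for permutations \cite{G04,BT06}, and the entropy method
\cite{BLM03}. Alon et al.\ \cite{AetZ24} also obtain dimension-free
concentration in exchange for a little slack, in their case by rescaling
independent Bernoulli variables. Bellec and Zhang \cite{BZ21} bound the
variance of a related count, the size of the Lasso support, for arbitrary
designs.

\section{Why the two modifications are needed}\label{sec:examples}

The supplement of \cite{KSB} gives two conditions under which the permutation
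estimate is conservative on average. The null p-values must have the same
joint law before and after permutation, and the survival of a null hypothesis
must depend only on null p-values. Both hold automatically in (P) when all
hypotheses are null. They do not imply FDR control, even with many nearly
uncorrelated discoveries.

\begin{proposition}\label{prop:false}
Fix $q,\eta\in(0,1)$ and $r\ge1$. Consider Focused BH with the permutation
average of $|\F(\cR(t))|$ as its estimate. For each of the following
descriptions, there is an instance of (P) with linear statistics, valid
p-values and only true nulls, in which the procedure reports at least $r$
discoveries with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] The filter keeps everything, no margin is used, and
$\kappa([m])\le2$.
\item[(ii)] The filter depends only on $\cR$ and preserves inclusions, any
margin $\eps\in[0,1]$ is used, and $\kappa([m])=1$.
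\end{itemize}
In both cases $\fdr\ge1-\eta$.
\end{proposition}

Part (i) shows that the margin in \eqref{eq:V} cannot be dropped. With
discrete data, a tiny shared component can break many ties in the same
direction. Part (ii) shows that $\nu$ cannot be replaced by the filter's own
count, because the filter can itself tie many discoveries to a single event.

\section{Applications}\label{sec:applications}

\subsection{Gaussian summary statistics}

Let $Z\sim N(\mu,\Sigma)$, where $\Sigma$ is any correlation matrix. We test
$\mu_j=0$ with $p_j=2\bar\Phi(|Z_j|)$, where $\bar\Phi$ is the standard normal
tail. BH need not control the FDR under general Gaussian dependence
\cite{L26}. In this setting the margin can be moved into the proof, which
gives a result for procedures that use no margin.

\begin{corollary}\label{cor:z}
Let $\eta\in(0,1]$ and $z_*=\sqrt{2\log(m/q)}$. For nonempty $\cU$, define $s$
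and $\ell$ with $\kappa=\|\Sigma_{\cU\cU}\|$, and put
$E(\cU)=9(z_*+1)^2\ell/(\eta^2s)$. With probability at least $1-\delta$, for
all $t$ and all nonempty $\cU\in\sU$ with $\cU\subseteq\cR(t)$:
\begin{itemize}
\item[(i)] if $mt\le q|\cU|$, then $\fdp(\cU)\le e^\eta q+E(\cU)$;
\item[(ii)] if $\Vh_0(t)\le q|\cU|$, with resamples from $N(0,\Sigma)$, then
$\fdp(\cU)\le q/\bar\Phi(\sqrt{2\eta})+E(\cU)$.
\end{itemize}
\end{corollary}

Part (i) covers BH, and the original Focused BH with any filter. Fix $q'>q$,
and let $s_m/(\log m\log\log m)\to\infty$. Taking $\eta$ small and
$\delta=1/\log m$, we find that the output $\cU$ of these procedures satisfies
\begin{equation}\label{eq:limit}
\sup_{\mu,\Sigma}\ \mathbb P\Big[\fdp(\cU)>q',\ \
\frac{|\cU|}{\|\Sigma_{\cU\cU}\|}\ge s_m\Big]\longrightarrow0,
\end{equation}
where the ratio is read as zero for empty $\cU$. By part (ii), the same holds
for the resampling procedure with no margin if $q'>2q$. The condition on
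$s_m$ is sharp up to the iterated logarithm.

\begin{proposition}\label{prop:sharp}
For every $C>0$ and $q'<1$, statement \eqref{eq:limit} fails for BH with
$s_m=C\log m$.
\end{proposition}

\subsection{Association studies and gene sets}

Suppose that $n$ individuals are sampled independently from one population,
and that the null features are jointly independent of the response.
Standardize $Y$ to have mean zero and $\|Y\|^2=n$. Then $|\ip{x_j}{Y}|$ is
$\sqrt n$ times an absolute sample correlation. For a binary response, the
two-sided pooled $t$-test is a monotone function of it, and balanced groups
give $D=2$. An unbounded response can be replaced by its ranks.

Model (P) holds whenever membership of a set in $\sU$ is decided from the
features in that set and from fixed annotations. This includes GWAS clumping
by distance or by in-sample linkage disequilibrium. Self-contained tests of
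gene sets are covered as well, however the sets overlap. For example,
$T_j(y)$ can be the largest $|\ip{x_k}{y}|$ over the genes in set $j$, or the
length of the projection of $y$ onto their span.

Very strong signals are correlated with each other through $Y$, which
inflates $\kappa(\cU)$. Theorem~\ref{thm:main} needs only a bound on
$\kappa(\cU\cap\cH_0)$. When computing the redundancy, one may therefore omit
the rejections of any procedure with family-wise error rate $\delta'$. This
adds $\delta'$ to the failure probability.

\section{Discussion}\label{sec:discussion}

We have shown that the correlation among the reported discoveries is enough
to justify a resampling estimate of the FDP. This gives FDR control for
arbitrary filters under arbitrary dependence, with a multiplicity that counts
only non-redundant null rejections.

The results have limits. They say little when there are few effective
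discoveries. For correlation statistics rejected above $z$, the effective
number is at most $n/z^2$, so large samples are needed. The explicit
constants are conservative, and we have not studied power numerically.
Competitive gene set tests are outside our models.

Two questions remain open. We do not know whether the factor 2 that follows
from Corollary~\ref{cor:z}(ii) can be replaced by 1. We also do not know
whether the order $\eps^{-2}$ of $A$ is necessary for permutations.

\appendix

\section{Proofs of main results}

\subsection{Concentration lemma}

We use two published inequalities. First, if $\xi\sim N(0,I_n)$ and $f$ is
bounded and measurable, then \cite{T96,BG99}
\begin{equation}\label{eq:BG}
\E\exp\Big(\inf_y\big\{f(y)+\tfrac12\|y-\xi\|^2\big\}\Big)\le\exp(\E f(\xi)).
\end{equation}
Second, let $f$ be a positive function of a uniformly random permutation of
$n$ objects. Let $f^{ik}$ be its value after the objects in positions $i$ and
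$k$ are swapped. Then \cite{G04,BT06}
\begin{equation}\label{eq:MLSI}
\E[f\log f]-\E f\log\E f\le
\frac1n\sum_{i<k}\E\big[(f-f^{ik})(\log f-\log f^{ik})\big].
\end{equation}

Under (P), we argue conditionally on the objects listed in that model. They
determine the function $V^0_\eps$ and the function $M$ below.

\begin{lemma}\label{lem}
Fix $\eps>0$, $\kappa\ge1$, $x>0$, and $z_j\in[-\infty,\infty]$ for
$j\in\cH_0$. Let
\[
M(y)=\nu\big(\{j\in\cH_0:T_j(y)>z_j-\eps\}\big),
\]
and let $v>0$ satisfy $\tilde\E M(\tilde Y)\le v$. With probability at least
$1-e^{-x}$, every $S\in\sU$ with $S\subseteq\cH_0$, $\kappa(S)\le\kappa$ and
$T_j(Y)\ge z_j$ for all $j\in S$ satisfies
\[
|S|\le v+\frac{2\kappa x}{\eps^2}\quad\text{under (G)},\qquad
\sqrt{|S|}\le\sqrt v+\sqrt{c\kappa x}\quad\text{under (P)},
\]
where $\sqrt c=4\sqrt2\,D/\eps+8D^2/\eps^2$.
\end{lemma}

\begin{proof}
\emph{Gaussian model.} Write $Y=\theta+\xi$, and let $S$ be as in the
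statement. For $j\in S$ and any $y$, convexity gives
\[
T_j(y)\ge T_j(\theta+y)\ge T_j(Y)+\ip{u_j}{y-\xi}.
\]
Since $\sum_{j\in S}\ip{u_j}{y-\xi}^2\le\kappa\|y-\xi\|^2$, at most
$\kappa\|y-\xi\|^2/\eps^2$ elements of $S$ have $\ip{u_j}{y-\xi}\le-\eps$.
The others satisfy $T_j(y)>z_j-\eps$ and form a member of $\sU$. With
$\lambda=\eps^2/(2\kappa)$, it follows that
\[
\lambda|S|\le\inf_y\big\{\lambda M(y)+\tfrac12\|y-\xi\|^2\big\}.
\]
The right side does not depend on $S$. By \eqref{eq:BG} and Markov's
inequality, it exceeds $\lambda v+x$ with probability at most $e^{-x}$.

\medskip
\emph{Permutation model, step 1: a smoothed count.} Let $\Omega$ be the finite
set of arrangements of $Y$. Indices with $z_j=\infty$ play no role, and we
discard them. For the others, define
\[
\chi_j(z)=1-\frac{(z_j-z)_+^2}{\eps^2},\qquad \phi_j=\max(\chi_j,0),
\]
with $\chi_j\equiv1$ if $z_j=-\infty$. Then $0\le\phi_j\le1$, with
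$\phi_j(z)=1$ for $z\ge z_j$ and $\phi_j(z)=0$ for $z\le z_j-\eps$. The
derivative $\chi_j'$ is $(2/\eps^2)$-Lipschitz, and $|\chi_j'|\le2/\eps$
wherever $\phi_j>0$. Hence, for all real $z$ and $h$,
\begin{equation}\label{eq:taylor}
\phi_j(z)^2-\phi_j(z+h)^2
\le2\phi_j(z)\big(\phi_j(z)-\phi_j(z+h)\big)
\le2\phi_j(z)\Big(-\chi_j'(z)h+\frac{h^2}{\eps^2}\Big).
\end{equation}
The last step is trivial if $\phi_j(z)=0$. Otherwise it follows from
$\phi_j(z)=\chi_j(z)$, $\phi_j\ge\chi_j$ and Taylor's theorem.

A \emph{tangent} of $T_j$ is a function
$y\mapsto T_j(y')+\ip{u_j(y')}{y-y'}$ with $y'\in\Omega$. It lies below $T_j$.
A \emph{configuration} consists of a set $S\in\sU$ with $S\subseteq\cH_0$ and
one tangent $a_j$ for each $j\in S$, whose slopes $w_j$ satisfy
$\|\sum_{j\in S}w_jw_j^\top\|\le\kappa$. There are finitely many
configurations, including the empty one. Define
\[
F(y)=\max_{\text{configurations}}\ \sum_{j\in S}\phi_j(a_j(y))^2.
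\]
Taking tangents at $Y$ shows that $|S|\le F(Y)$ for every $S$ in the
statement. In any configuration, the nonzero terms have
$T_j(y)\ge a_j(y)>z_j-\eps$, and their indices form a member of $\sU$. So
$F\le M$, and $\E F(Y)\le v$.

\medskip
\emph{Step 2: the effect of a swap.} Fix $y\in\Omega$ and a configuration
attaining $F(y)$. In this step, $\phi_j$ and $\chi_j'$ denote the values at
$a_j(y)$, so that $\sum_{j\in S}\phi_j^2=F(y)$. Let $y^{ik}$ be $y$ with
entries $i$ and $k$ swapped. The swap changes $a_j$ by
\[
h_j=-(y_i-y_k)(w_{ji}-w_{jk}),\qquad\text{and}\qquad
h_j^2\le2D^2(w_{ji}^2+w_{jk}^2).
\]
Define $b,d\in\mathbb R^n$ by $b=2\sum_{j\in S}\phi_j\chi_j'w_j$ and
$d_i=\sum_{j\in S}\phi_jw_{ji}^2$. The same configuration is available at
$y^{ik}$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:swap}
F(y)-F(y^{ik})\le D|b_i-b_k|+\frac{4D^2}{\eps^2}(d_i+d_k).
\end{equation}
The matrix with columns $w_j$ has squared operator norm at most $\kappa$.
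Therefore
\[
\|b\|^2\le4\kappa\sum_{j\in S}(\phi_j\chi_j')^2\le\frac{16\kappa F(y)}{\eps^2}.
\]
Each $\sum_{j\in S}w_{ji}^2$ is a diagonal entry of $\sum_jw_jw_j^\top$, so it
is at most $\kappa$. By Cauchy--Schwarz and $\|w_j\|\le1$,
\[
\|d\|^2\le\sum_i\Big(\sum_{j\in S}w_{ji}^2\Big)
\Big(\sum_{j\in S}\phi_j^2w_{ji}^2\Big)\le\kappa F(y).
\]
Moreover, $\sum_{i<k}(b_i-b_k)^2\le n\|b\|^2$ and
$\sum_{i<k}(d_i+d_k)^2\le2n\|d\|^2$. Applying Minkowski's inequality to
\eqref{eq:swap}, we obtain
\begin{equation}\label{eq:self}
\frac2n\sum_{i<k}\big(F(y)-F(y^{ik})\big)_+^2
\le2\Big(\frac{4D}{\eps}+\frac{4\sqrt2D^2}{\eps^2}\Big)^2\kappa F(y)
=c\kappa F(y).
\end{equation}

\medskip
\emph{Step 3: the tail bound.} Apply \eqref{eq:MLSI} to $f=e^{\lambda F}$
with $\lambda>0$. Each swap preserves the uniform law, and $1-e^{-u}\le u$.
So the $(i,k)$ expectation is at most
$2\lambda^2\E[e^{\lambda F}(F-F^{ik})_+^2]$. Put
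$\Lambda(\lambda)=\log\E e^{\lambda F}$. By \eqref{eq:self},
\[
\lambda\Lambda'-\Lambda\le c\kappa\lambda^2\Lambda',
\qquad\text{that is,}\qquad (\Lambda/\lambda)'\le c\kappa\Lambda'.
\]
Integrating from zero gives $\Lambda/\lambda\le v+c\kappa\Lambda$. Thus
$\Lambda\le\lambda v/(1-\tau)$ whenever $\tau=c\kappa\lambda<1$. By Markov's
inequality, with probability at least $1-e^{-x}$,
\[
F(Y)\le\frac v{1-\tau}+\frac{c\kappa x}{\tau}.
\]
For $\tau=\sqrt{c\kappa x}/(\sqrt v+\sqrt{c\kappa x})$, the right side equals
$(\sqrt v+\sqrt{c\kappa x})^2$.
\end{proof}

\subsection{Proofs of FDP and FDR control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v>0$, let $\mathcal T_v=\{t\in[0,1]:V^0_\eps(t)\le v\}$. If this set is
nonempty, define for $j\in\cH_0$
\[
z_j(v)=\inf\{z:\ g_j(z)\le t\text{ for some }t\in\mathcal T_v\}.
\]
These thresholds have two properties. First, if $t\in\mathcal T_v$ and
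$p_j\le t$, then $T_j(Y)\ge z_j(v)$. Second, if $T_j(y)>z_j(v)-\eps$, then
$g_j(T_j(y)+\eps)\le t$ for some $t\in\mathcal T_v$. Since there are finitely
many $j$, the function $M$ of Lemma~\ref{lem} satisfies
\[
M(y)\le\sup_{t\in\mathcal T_v}
\nu\big(\{j\in\cH_0:g_j(T_j(y)+\eps)\le t\}\big).
\]
The quantity inside the supremum is nondecreasing in $t$. Monotone
convergence therefore gives $\tilde\E M(\tilde Y)\le v$.

For all integers $a\ge0$ and $i\ge1$ with $\mathcal T_{i2^a}$ nonempty, apply
Lemma~\ref{lem} with redundancy bound $2^a$, with $v=i2^a$, with thresholds
$z_j(v)$, and with
\[
x_{a,i}=\log\frac{(a+1)(a+2)\,i(i+1)}{\delta}.
\]
Since $\sum_{a,i}e^{-x_{a,i}}=\delta$, all the conclusions hold together with
probability at least $1-\delta$. We work on this event.

Let $t,\cU,\kappa$ be as in the theorem. Put $S=\cU\cap\cH_0$, and let $V$ be
any number with $V\ge V^0_\eps(t)$. We may assume $V<|\cU|$, since otherwise
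the bound is trivial. Choose $a=\lceil\log_2\kappa\rceil$ and
$i=\lfloor V/2^a\rfloor+1$. Then
\[
\kappa(S)\le2^a\le2\kappa,\qquad V\le i2^a\le V+2\kappa.
\]
In particular $t\in\mathcal T_{i2^a}$, so the conclusion for $(a,i)$ applies
to $S$. We also have $a+2\le\log_2(8\kappa)$ and $i+1\le s+2\le3s$, so
$x_{a,i}\le2\ell$. Finally, $\ell\ge\log9>2$. Under (G), we get
\[
|S|\le V+2\kappa+8\kappa\ell/\eps^2\le V+(1+8/\eps^2)\kappa\ell.
\]
Under (P), we get
\[
\sqrt{|S|}\le\sqrt V+\sqrt{2\kappa}+2\sqrt{c\kappa\ell}
\le\sqrt V+(1+2\sqrt c)\sqrt{\kappa\ell},
\]
where $1+2\sqrt c=1+8\sqrt2D/\eps+16D^2/\eps^2\le A$. Dividing by $|\cU|$ and
$\sqrt{|\cU|}$, respectively, gives the claim. The argument used no property
of the non-null p-values.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
In (i), the FDP is at most $q-\delta$ on the event of
Theorem~\ref{thm:main}, and at most 1 elsewhere.

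For (ii), apply the theorem with $\delta=1/r$ and $\kappa=\kappa_0$. Since
$\log_2(8\kappa_0)\le3\kappa_0$, a set of size $k\ge r$ has
\[
\frac\ell s\le\frac{\kappa_0\log(9kr)}{k}\le\frac{\kappa_0\log(9r^2)}{r}=\Delta.
\]
Substitute this in \eqref{eq:bar}, and add $1/r$ for the exceptional event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (i), put $\tilde Y^0=Y$. For $b=0,\dots,B$, let $N_b^0(t)$ be defined as
$N_b(t)$, with $j$ restricted to $\cH_0$. Under (P), these $B+1$ processes are
exchangeable and nondecreasing. Let $E_{k,b}$ be the event that, for some $t$,
process $b$ exceeds $k$ and no other process does. For fixed $k$, these events
are disjoint by monotonicity. Hence $\mathbb P[E_{k,0}]\le1/(B+1)$.

If a reportable subset of $\cR(t)$ contains more than $\overline V(t)$ nulls,
then $E_{k,0}$ occurs for $k=\overline V(t)\in\cK$. So the FDP is at most
$\gamma$, except on an event of probability at most $|\cK|/(B+1)$.

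For (ii), condition on the data. Each resample then satisfies (P) with all
hypotheses null, and its estimate \eqref{eq:V} is the same function
$\Vh_\eps$. Apply Theorem~\ref{thm:main} to each resample with failure
probability $\delta/B$. Use $\kappa=\kappa_0$ and a set attaining $N_b(t)$,
for which $\ell\le\log(9mB/\delta)$. This gives the bound when
$N_b(t)\ge\kappa_0$. Otherwise the bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:z}]
Write $Z=\mu+\Sigma^{1/2}Y$ with $Y\sim N(0,I_m)$, and let $w_j$ be the rows
of $\Sigma^{1/2}$. The null tests satisfy (G) with $T_j(y)=|\ip{w_j}{y}|$ and
$g_j=\min(1,2\bar\Phi)$. Also,
$\kappa(\cU\cap\cH_0)\le\|\Sigma_{\cU\cU}\|\le|\cU|$. Take
$\eps=\eta/(z_*+1)\le1$. Theorem~\ref{thm:main} gives
\[
\fdp(\cU)\le\Vh_\eps(t)/|\cU|+E(\cU),
\]
so it remains to bound $\Vh_\eps(t)$. Since $\Vh_0(t)\le mt$, both hypotheses
of the corollary are preserved if we replace $t$ by $\max(t,q/m)$. The number
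$z\ge0$ defined by $2\bar\Phi(z)=t$ then satisfies $z\le z_*$, because
$2\bar\Phi(z)\le e^{-z^2/2}$.

For (i), the normal hazard rate is at most $z+1$ on $(-\infty,z]$. Hence
\[
\Vh_\eps(t)\le2m\bar\Phi(z-\eps)\le e^{\eps(z+1)}mt\le e^\eta mt.
\]

For (ii), we show that $\Vh_0(t)\ge\bar\Phi(\sqrt{2\eta})\,\Vh_\eps(t)$. This
is trivial if $z=0$. Otherwise, let $\rho=(z-\eps)_+/z$ and
$Y'=\rho\tilde Y+\sqrt{1-\rho^2}\,G$, with $G$ an independent standard normal
vector. Let $S$ be a largest member of $\sU$ such that
$|\ip{w_j}{\tilde Y}|\ge\rho z$ for all $j\in S$. Then $\E|S|=\Vh_\eps(t)$.
Given $\tilde Y$, each $j\in S$ has $|\ip{w_j}{Y'}|\ge z$ with probability at
least
\[
\bar\Phi\Big(\frac{z-\rho^2z}{\sqrt{1-\rho^2}}\Big)
=\bar\Phi\big(z\sqrt{1-\rho^2}\big)\ge\bar\Phi(\sqrt{2\eps z})
\ge\bar\Phi(\sqrt{2\eta}).
\]
The elements of $S$ with this property form a member of $\sU$, and $Y'$ is
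standard normal. Taking expectations proves the claim.
\end{proof}

\subsection{Proofs of the negative results}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $Y$ be a uniformly random arrangement of $n/2$ entries $+1$ and $n/2$
entries $-1$. Choose $d$ with $\alpha=2^{-d}\le q/4$, and then $L$ with
$(1-\alpha)^L<\eta/2$. Fix $1/2\le t_1<\dots<t_L<1$. There are $L$ groups of
hypotheses, and group $l$ has $K_l=2^lK$ members. Give each member $j$ its own
coordinate $i(j)$, and give each group its own set $G_l$ of $d$ further
coordinates. Call group $l$ \emph{open} if $Y_i=1$ for all $i\in G_l$.

For (i), a member $j$ of group $l$ has the statistic
\[
T_j(y)=(1-\beta)\,y_{i(j)}+\frac\beta d\sum_{i\in G_l}y_i.
\]
Here $\beta\in(0,1)$ is chosen after $K$, small enough that $\kappa([m])\le2$.
Put $g_j(z)=t_l$ for $z\ge1$, and $g_j(z)=1$ otherwise.

For (ii), take $T_j(y)=y_{i(j)}$, and add one auxiliary hypothesis with
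statistic $y_i$ for each $i\in G_l$. All hypotheses attached to group $l$ have
$g(z)=t_l$ for $z\ge1/2$, and $g(z)=1$ otherwise. A margin $\eps\le1$ changes
none of these p-values. The filter drops the auxiliary hypotheses. It keeps a
rejected member of group $l$ exactly when all $d$ auxiliary hypotheses of that
group are rejected.

In both cases the p-values are valid. At threshold $t_l$, the output consists
of the members $j$ of open groups among $1,\dots,l$ that have $Y_{i(j)}=1$.
Each member of these $l$ groups is in the output with probability at most
$\alpha/2$. So the permutation estimate at $t_l$ is at most
$\alpha K_l\le qK_l/4$. At $t=1$, the estimated FDP is 1.

Suppose that some group $l$ is open and that at least $K_l/4$ of its members
have $Y_{i(j)}=1$. Then $t_l$ is an observed p-value with estimated FDP at
most $q$. The output grows with the threshold, so at least $K/2$ discoveries
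are reported. As $n\to\infty$, the coordinates involved converge in law to
independent signs. Letting $K\to\infty$ afterwards, the probability of our
event tends to $1-(1-\alpha)^L>1-\eta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the equicorrelated model with vanishing correlation, studied in
\cite{DR10}. Let $Z_j=\sqrt\rho\,W+\sqrt{1-\rho}\,G_j$, where $W$ and the
$G_j$ are independent standard normals and $\rho=1/(2C\log m)$. All hypotheses
are null. Define $z$ by $2\bar\Phi(z)=m^{-1/2}$, so that
$z\sqrt\rho\to\beta=(2C)^{-1/2}$. For fixed $w$, Mills' ratio gives
\[
\frac{\mathbb P[Z_j\ge z\mid W=w]}{\bar\Phi(z)}
=\frac1{\bar\Phi(z)}\,\bar\Phi\Big(\frac{z-\sqrt\rho\,w}{\sqrt{1-\rho}}\Big)
\longrightarrow e^{\beta w-\beta^2/2}.
\]
Choose $w_0$ so that this limit is $4/q$. Given any value of $W$ that is at
least $w_0$, the number of $j$ with $Z_j\ge z$ is binomial with mean at least
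$(2-o(1))\sqrt m/q$. It therefore exceeds $\sqrt m/q$ with probability tending
to one, uniformly in that value.

In that case BH makes $k\ge\sqrt m/q$ discoveries, all false. Their effective
number is $k/(1+(k-1)\rho)$, which is at least $C\log m$ for large $m$. The
probability in \eqref{eq:limit} thus has lower limit at least
$\bar\Phi(w_0)>0$.
\end{proof}

\end{document}
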